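# A Polynomial Time Algorithm for Learning Flat Deterministic Regular Expressions with Backreferences from Correction and Equivalence Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regular expressions with backreferences combine the loops of finite automata with the copying of pattern languages. Call such an expression *flat* if each variable is bound in one place only and no reference occurs inside a binding. We show that flat deterministic expressions, with any number of variables and with ECMAScript scoping, are exactly learnable in polynomial time from correction and equivalence queries. The hypotheses are multiplicity automata rather than expressions. The same algorithm learns all regular languages and the standard examples of multiple and crossed agreement. Assuming that local pseudorandom generators of polynomial stretch exist, we prove that neither flatness condition can be dropped, and that membership queries cannot replace the corrections. These lower bounds hold for all hypotheses that can be evaluated in polynomial time.

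**Key words:** Correction queries, backreferences, multiplicity automata, polynomial algorithms, hardness of learning.

## 1 Introduction

Much of what a speaker says is dictated by what was said before. A verb has to agree with its subject, a reduplicated word has to repeat its stem, and in a computer language a closing tag has to repeat the opening one. A learner who hears only "yes" or "no" must get all such dependencies right at once. One expects corrections to be most useful here.

Angluin [2] showed that deterministic finite automata are learnable in polynomial time from membership queries (MQs) and equivalence queries (EQs). Becerra-Bonache, Dediu and Tîrnăucă [6] replaced MQs by *correction queries* (CQs), which ask for the least completion of a prefix. Fernando, Rubin and Gopinath [11] studied a weaker variant that many parsers can answer. Both works concern regular languages, for which MQs and EQs are already efficient.

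Tîrnăucă and Knuutila [17] found two classes that are polynomially learnable from CQs alone but not from MQs alone: the $k$-reversible languages and the pattern languages. The first has loops and no copying, and the second has copying and no finite control. Their results suggest two questions. Can loops and copying be learned together? And do corrections still help when the learner may also ask EQs with arbitrary hypotheses? Angluin's lower bound for learning patterns with MQs and EQs [3] does not answer the second question, because it requires the hypotheses to be patterns.

The usual formalism with both features is the regular expression with backreferences. Without determinism, even ordinary regular expressions are hard to learn under cryptographic assumptions [5]. We therefore work with deterministic expressions, following Freydenberger and Schmid [12], but with an end marker and ECMAScript scoping. We prove three results.

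1. Flat deterministic expressions are learnable in polynomial time with CQs and EQs, using multiplicity automata as hypotheses (Theorem 1).
2. If local pseudorandom generators of polynomial stretch exist, this fails when either flatness condition is dropped (Theorem 2).
3. Under the same assumption, flat deterministic expressions are not polynomially learnable with MQs and EQs (Theorem 3).

To our knowledge, no polynomial time exact learner was known for a class of expressions with disjunction, iteration and unboundedly many backreferences. Clark and Yoshinaka [9] learn grammars with copying in the limit from positive data and MQs, under distributional conditions and fixed bounds on the parameters of the grammar.

Our algorithm separates the letters that a speaker chooses from those that are forced, and writes each forced string as a number. The main step is to show that the resulting function has polynomial rank, although the language may have infinite index. Encoding strings as numbers is a classical device (see, for example, [8]), and the linear algebra is that of Beimel et al. [7]. The lower bounds use the tree construction of [14] and the idea, due to Angluin and Kharitonov [4], of disabling queries by unforgeable tags. Their new ingredient is Lemma 4, which evaluates a Boolean function by concatenation alone, without revealing its arguments.

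Section 2 fixes the notation. Section 3 presents the algorithm with its correctness proof and time analysis. Section 4 deals with expressions that are not flat, and Section 5 compares CQs with MQs. Section 6 lists limitations and open questions.

## 2 Preliminaries

Let $\Sigma$ be an alphabet of $l$ letters, let $\#\notin\Sigma$ be an end marker, and put $\Gamma=\Sigma\cup\{\#\}$. The empty string is $\lambda$. As in [17], $\mathit{Pref}(L)$ is the set of prefixes of words of $L$, and $\mathit{Tail}_L(u)=\{v\mid uv\in L\}$.

### 2.1 Query Learning

We use three kinds of queries about a target language $L$.

- An MQ on $w$ tells whether $w\in L$.
- A CQ on $w$ returns $C_L(w)$, the least element of $\mathit{Tail}_L(w)$ by length and then lexicographically. If this set is empty, it returns a special symbol $\theta$.
- An EQ on a hypothesis either confirms it or returns a word that it misclassifies.

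Hypotheses may come from any representation with a polynomial time membership test. A class is *polynomially learnable* if some learner identifies each target exactly, and its running time is at every moment polynomial in the size of the target and the length of the longest answer received. Our lower bounds also cover randomized learners that succeed with probability $2/3$, and learners that are given an upper bound on the size and run in time polynomial in that bound.

### 2.2 Expressions with Backreferences

*Expressions* are built from $\lambda$, letters $a\in\Sigma$ and *references* $\&x$ to variables. The operations are concatenation, disjunction $\vee$, star, and *binding* $\langle x:\beta\rangle$, where $x$ does not occur in $\beta$. The size of an expression is its number of symbols.

A *walk* crosses $\alpha\#$ from left to right. At a disjunction it goes through one branch. At $\beta^*$ it goes through $\beta$ any number of times, jumping back to the beginning of $\beta$ for each further iteration. All variables are initially empty, and the following rules apply.

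- Entering a binding of $x$ empties $x$.
- Starting an iteration of $\beta^*$ empties all variables bound in $\beta$. This is the scoping rule of ECMAScript.
- Passing a letter emits that letter, and passing $\&x$ emits the value of $x$. The emitted string is appended to every variable whose binding surrounds this occurrence.

The language $L(\alpha)$ consists of the words $w$ such that some complete walk emits $w\#$.

The *positions* of $\alpha$ are the starting point and the occurrences of letters and references in $\alpha\#$. A *move* from a position $p$ is a pair $(Z,p')$ such that a walk can go from $p$ to $p'$, meeting no other position and emptying exactly the variables in $Z$. We call $\alpha$ *deterministic* if, whenever a position has several moves, they lead to occurrences of pairwise different letters of $\Gamma$. This adapts the definition in [12].

We call $\alpha$ *flat* if

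- (F1) no reference occurs inside a binding, and
- (F2) no variable has two bindings.

Bindings may be nested in one another, and both bindings and references may occur under stars. For example,
$$\big(\langle x:(a\vee b)^*\rangle\, c\,(a\vee b)^*\,c\,\&x\big)^*$$
is flat and deterministic. It describes lists of elements whose closing tags repeat their opening tags. Any pattern also becomes a flat deterministic expression if the first occurrence of each variable is followed by a delimiter that its values do not contain.

### 2.3 Copy Automata

The algorithm works for a more general device, a relative of memory automata [16] and streaming string transducers [1].

A *copy automaton* has finite sets of states and transitions, a finite set $X$ of variables, an initial state $q_0$ and a final state $q_f\ne q_0$. Each transition has a label in $\Gamma\cup X$ and, for each $x\in X$, an update of the form
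$$x:=gxg'\qquad\text{or}\qquad x:=g,\qquad\text{where } g,g'\in\Sigma^*.$$
In the second case the transition *resets* $x$. A transition first performs its updates and then emits its label, or the value of its label if that is a variable. We require the following.

- The transitions labelled $\#$ are exactly those entering $q_f$, and no transition leaves $q_f$.
- Every state lies on a path from $q_0$ to $q_f$.
- If a state is *branching*, that is, has several outgoing transitions, then their labels are distinct letters of $\Gamma$.

A *run* is a path from $q_0$, executed with all variables initially empty. A word $w$ is accepted if some run emits $w\#$. The *size* is the maximum of the numbers of states, transitions and variables, and the lengths of the right-hand sides of the updates.

A variable is *active* at $q$ if some run reaches $q$ with this variable non-empty. For a path $\pi$ starting at $q$, let $\mathit{Surv}(\pi)$ be the set of variables that are active at $q$ and are not reset along $\pi$. The *width* of the automaton is the maximum, over all states $q$, of the number of different sets $\mathit{Surv}(\pi)$.

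An automaton without resets has width 1. This covers all non-empty regular languages. It also covers $\{a^nb^nc^n\mid n\ge1\}$, $\{a^mb^nc^md^n\mid m,n\ge 1\}$ and $\{wcw\mid w\in\{a,b\}^*\}$, since the dependent parts can be stored in variables while the free part is emitted.

**Lemma 1.** *A deterministic expression of size $n$ with $k$ variables that satisfies (F1) has an equivalent copy automaton of size at most $(n+2)(l+1)$ and width at most $2^k$. If the expression is flat, the width is at most $k+1$.*

*Proof.* Take the positions as states and the moves as transitions. The move $(Z,p')$ is labelled by the letter or variable at $p'$. It empties the variables in $Z$ and, if $p'$ is a letter, appends it to the variables whose bindings surround $p'$. By (F1), nothing has to be appended when $p'$ is a reference. The possible continuations of a walk depend only on where it is, so paths correspond to portions of walks. This proves the first claim.

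Now assume (F2), and number the variables $x_1,\dots,x_k$ in the order of their opening brackets. Two facts hold.

1. A variable is emptied only when the walk is to the left of its opening bracket.
2. If the walk passes from the right of that bracket to its left, the variable is emptied. Indeed, this can only happen through a jump that starts a new iteration of a subexpression containing the binding.

A variable active at $q$ has received a letter and has not been emptied since. By the second fact, its bracket is to the left of $q$.

Consider a portion of a walk starting at $q$, and let $j$ be the number of opening brackets of bindings to the left of the leftmost point it visits. By the first fact, $x_1,\dots,x_j$ are not emptied. By the second, all other active variables are. Hence $\mathit{Surv}$ is determined by $q$ and $j\in\{0,\dots,k\}$. □

## 3 Learning Flat Deterministic Expressions with CQs

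Let $L$ be the language of a copy automaton of size $n$ and width $\omega$. For $p\in\mathit{Pref}(L\#)$, let $\mathit{force}(p)$ be the longest common prefix of the strings in $\mathit{Tail}_{L\#}(p)$.

We regard a string $u\in\Gamma^*$ as a sequence of choices. Its *expansion* $\mathit{ex}(u)$ and its *last forced string* $\mathit{out}(u)$ are defined by $\mathit{ex}(\lambda)=\mathit{out}(\lambda)=\mathit{force}(\lambda)$ and
$$\mathit{out}(ua)=\mathit{force}(\mathit{ex}(u)\,a),\qquad \mathit{ex}(ua)=\mathit{ex}(u)\,a\,\mathit{out}(ua).$$
Both are undefined if $\mathit{ex}(u)$ is undefined or $\mathit{ex}(u)a\notin\mathit{Pref}(L\#)$.

These notions depend only on $L$, but they are easy to read off the automaton. From each state, follow the unique outgoing transitions until a branching state or $q_f$ is reached. This *forced path* has fewer than $n$ transitions, because a cycle of non-branching states could not reach $q_f$. Let $\mathit{run}(u)$ begin with the forced path from $q_0$ and then take, for each letter of $u$, the transition with that label followed by the next forced path.

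**Lemma 2.** *The string $\mathit{ex}(u)$ is defined if and only if $\mathit{run}(u)$ exists. In that case $\mathit{run}(u)$ emits $\mathit{ex}(u)$, its last forced path emits $\mathit{out}(u)$, and $|\mathit{ex}(u)|\le n^3(|u|+1)^2$.*

*Proof.* Two runs can separate only at a branching state, where they emit different letters after the same prefix. So if a run emits $p$, then $\mathit{Tail}_{L\#}(p)$ is exactly the set of strings emitted by its continuations to $q_f$. All these continuations begin with the forced path. After it, they either stop or go on with at least two different letters, namely the labels of the outgoing transitions. Hence the forced path emits $\mathit{force}(p)$, and the first claims follow by induction on $|u|$.

The run has at most $n(|u|+1)$ transitions, and each lengthens a variable by at most $n$ letters. Each therefore emits at most $n^2(|u|+1)$ letters. □

Identify the letters of $\Gamma$ with the digits $1,\dots,l+1$, and let $B=l+2$. The map $\mathit{val}(a_1\cdots a_t)=\sum_i a_iB^{i-1}$ is injective and satisfies
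$$\mathit{val}(ww')=\mathit{val}(w)+B^{|w|}\mathit{val}(w').\tag{1}$$
Define $f(u)=1+\mathit{val}(\mathit{out}(u))$ if $\mathit{ex}(u)$ is defined, and $f(u)=0$ otherwise. The *rank* of $f$ is the rank over $\mathbb Q$ of the infinite matrix $(f(uv))_{u,v\in\Gamma^*}$.

**Proposition 1.** *The rank of $f$ is at most $\kappa=2\omega n^3+1$.*

*Proof.* Rows with $\mathit{ex}(u)$ undefined are zero. Fix a state $q$ and consider the rows $u$ for which $\mathit{run}(u)$ ends in $q$. Let $\nu_u:X^*\to\Sigma^*$ be the morphism that gives the values of the variables after $\mathit{run}(u)$.

Fix a column $v\ne\lambda$. The path that $v$ determines from $q$ does not depend on $u$. If it does not exist, the column is zero on these rows. Otherwise write it as $\pi\,t\,\pi'$, where $t$ is the transition chosen by the last letter of $v$ and $\pi'$ is the forced path after $t$.

At any point of this path, a variable $x$ that is active at $q$ and has not yet been reset has a value $g\,\nu_u(x)\,g'$, with $g,g'$ independent of $u$. The value of every other variable is independent of $u$. Consequently
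$$\mathit{out}(uv)=g_0\,\nu_u(y_1)\,g_1\cdots\nu_u(y_p)\,g_p,$$
where the strings $g_i$ do not depend on $u$. Here $y_1,\dots,y_p$ are those labels along $\pi'$ that are variables active at $q$ and not yet reset when they are emitted.

The word $y_1\cdots y_p$ is determined by $\mathit{Surv}(\pi)$ and $t$, and $p<n$. So, as $v$ varies, all prefixes of these words lie in one set $Y_q\subseteq X^*$ with $|Y_q|\le\omega n^2$.

Put $\tau_i=y_1\cdots y_i$ and $d_i=|g_0\cdots g_{i-1}|$. By (1),
$$f(uv)=1+\sum_{i=0}^{p}B^{d_i}\mathit{val}(g_i)\,B^{|\nu_u(\tau_i)|}+\sum_{i=1}^{p}B^{d_i}\Big(\mathit{val}(\nu_u(\tau_i))-\mathit{val}(\nu_u(\tau_{i-1}))\Big).$$
Note that $1=B^{|\nu_u(\tau_0)|}$. On the rows under consideration, the column $v$ is thus a linear combination of the $2|Y_q|$ functions
$$u\mapsto B^{|\nu_u(\tau)|},\qquad u\mapsto\mathit{val}(\nu_u(\tau))\qquad(\tau\in Y_q).$$
Summing over the states gives rank at most $2\omega n^3$ for the columns $v\neq\lambda$. The column $\lambda$ adds at most one. □

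### 3.1 The Algorithm

The learner can evaluate $f$ with CQs. For $p\in\Sigma^*$ and $a\in\Sigma$, we have $pa\in\mathit{Pref}(L\#)$ if and only if $C_L(pa)\ne\theta$. Likewise, $p\#\in\mathit{Pref}(L\#)$ if and only if $C_L(p)=\lambda$. To find $\mathit{force}(p)$, the learner extends $p$ for as long as exactly one next letter is possible.

Conversely, any function $g:\Gamma^*\to\mathbb Q$ defines a language $L_g$ through the following *parser*. On input $w$, set $w':=w\#$ and $u:=\lambda$, and repeat these steps.

1. If $g(u)$ is not of the form $1+\mathit{val}(o)$ for a prefix $o$ of $w'$, reject.
2. Remove $o$ from $w'$. If $w'$ is now empty, accept.
3. Move the first letter of $w'$ to the end of $u$.

We have $L_f=L$. Indeed, with $g=f$ the part consumed after step 2 is $\mathit{ex}(u)$, so acceptance implies $w\#\in\mathit{Pref}(L\#)$. If $w\in L$, then every consumed part lies in $\mathit{Pref}(L\#)$ and its forced string is a prefix of the remainder, so the parser never rejects.

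The *observation table* consists of two lists $S,E$ of strings over $\Gamma$, of equal length, such that $H=(f(se))_{s\in S,e\in E}$ is invertible. Put $H_a=(f(sae))_{s,e}$. Let $\mathit{row}(u)=(f(ue))_{e\in E}$ be a row vector and $\mathit{col}(v)=(f(sv))_{s\in S}$ a column vector. The table defines the multiplicity automaton
$$g(a_1\cdots a_t)=\mathit{row}(\lambda)\,(H^{-1}H_{a_1})\cdots(H^{-1}H_{a_t})\,H^{-1}\mathit{col}(\lambda).\tag{2}$$
A pair $(u,v)$ is a *witness* if $f(uv)\ne\mathit{row}(u)H^{-1}\mathit{col}(v)$. For the empty table, these matrix products are taken to be $0$.

**Algorithm 1** Learning copy automata with CQs and EQs

```
1: S := empty list, E := empty list
2: loop
3:    fill in the table by asking CQs, and construct g by (2)
4:    ask an EQ for L_g; if the answer is yes, output g and halt
5:    run the parser for g on the counterexample, and find a string
      u = a_1...a_t used by the parser such that g(u) ≠ f(u)
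6:    find a witness (u', v') among the pairs
      (u, λ) and (a_1...a_(i-1), a_i e), for 1 ≤ i ≤ t and e in E
7:    append u' to S and v' to E
8: end loop
```

### 3.2 Correctness and Termination

**Lemma 3.** *Lines 5 and 6 always succeed, and $H$ remains invertible after line 7.*

*Proof.* Since $L_f=L$, the parsers for $f$ and $g$ disagree on the counterexample. Their computations coincide until they meet a string $u$ with $f(u)\ne g(u)$, so line 5 succeeds.

Suppose that no pair in line 6 is a witness. The column of $H_a$ indexed by $e$ is $\mathit{col}(ae)$, so for each $i$,
$$\mathit{row}(a_1\cdots a_i)=\mathit{row}(a_1\cdots a_{i-1})\,H^{-1}H_{a_i}.$$
Together with $f(u)=\mathit{row}(u)H^{-1}\mathit{col}(\lambda)$, this gives $f(u)=g(u)$, a contradiction.

The determinant of the enlarged matrix is $\det H\cdot\big(f(u'v')-\mathit{row}(u')H^{-1}\mathit{col}(v')\big)$, which is not zero. □

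The matrix $H$ is an invertible submatrix of $(f(uv))_{u,v}$. By Proposition 1, line 7 is executed at most $\kappa$ times. The algorithm therefore halts, and it does so only with $L_g=L$.

### 3.3 Time Analysis and Query Complexity

Let $m$ be the length of the longest counterexample. Strings in $S$ have length at most $m+1$. Strings in $E$ have length at most $\kappa$, since their maximum length grows by at most one per round. Altogether $f$ is evaluated on $O(\kappa^2(l+m))$ strings, each of length at most $m+\kappa+2$.

By Lemma 2, one evaluation takes $O(l\,n^3(m+\kappa)^2)$ CQs of polynomial length, and its result has polynomially many bits. Inverting $H$ and running the parser then take polynomial time in exact arithmetic. With Lemma 1, we obtain the main result.

**Theorem 1.** *Algorithm 1 exactly learns the language of any copy automaton of size $n$ and width $\omega$ from CQs and at most $2\omega n^3+2$ EQs, with hypotheses of the form $L_g$. It runs in time polynomial in $n,\omega,l,m$, and need not know $n$ or $\omega$. In particular:*

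1. *flat deterministic expressions are polynomially learnable with CQs and EQs;*
2. *deterministic expressions with $k$ variables that satisfy (F1) are learnable with these queries in time polynomial in their size, $l$, $m$ and $2^k$.*

*Remark 1.* The algorithm only checks whether a correction is $\lambda$, $\theta$ or neither. The teacher may therefore return any completion of a word outside $L$, and the prefix queries of [11] suffice.

*Remark 2.* EQs cannot be omitted. The languages $\Sigma^*\setminus\{w\}$ have small deterministic expressions without variables, and they require exponentially many CQs [17]. As usual, EQs can be replaced by random examples if PAC identification is enough [3].

## 4 Expressions That Are Not Flat

From now on $\Sigma=\{a,b\}$. The lower bounds rest on the following assumption.

**Assumption 1.** *There are a constant $d$ and maps $G=G_N:\{0,1\}^N\to\{0,1\}^{N^2}$, each output bit of which depends on at most $d$ input bits, such that polynomial size circuits distinguish $G(z)$, for uniform $z$, from a uniform string with only negligible advantage.*

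This is the existence of pseudorandom generators of polynomial stretch in $\mathrm{NC}^0$, since any stretch $N^{1+\varepsilon}$ can be raised to $N^2$ by composition. Candidates go back to Goldreich [13]. The assumption is used in cryptography [15], and a closely related one is used for hardness of learning [10].

### 4.1 Computing by Concatenation

A deterministic expression cannot branch on the value of a variable, and a learner with CQs sees every copy that is emitted. We show that a Boolean function can nevertheless be evaluated so that only its result appears.

Let $c_1,\dots,c_K$ be Boolean variables. A *guarded letter* $[c_j=\varepsilon]\sigma$, with $\varepsilon\in\{0,1\}$ and $\sigma\in\Sigma$, evaluates to $\sigma$ if $c_j=\varepsilon$ and to $\lambda$ otherwise. A *guarded word* is a concatenation of letters and guarded letters.

**Lemma 4.** *For every $K$ there are distinct words $W_0,W_1$ of equal length such that, for every $\Phi:\{0,1\}^K\to\{0,1\}$, some guarded word evaluates to $W_{\Phi(c)}$ on every assignment $c$.*

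*Proof.* We use induction on $K$. For $K=0$ take $a$ and $b$.

Suppose that $U=W_0$ and $V=W_1$ work for $K$, and let $\Phi(c,c')$ have one further argument $c'$. Put $D=2^K$, and identify $c$ with the integer $\sum_j2^{j-1}c_j$. For $0\le i<D$, let $I_i$ be a guarded word that evaluates to $V$ if $c=i$ and to $U$ otherwise. Consider
$$U^{2(D-1-c)}\ \prod_{i=0}^{D-1}\Big(U^{\Phi(i,c')}\,I_i\,U^{1-\Phi(i,c')}\Big)\ U^{2c}.$$

This can be written as a guarded word. The outer exponents are $\sum_j2^j(1-c_j)$ and $\sum_j2^jc_j$, and each inner exponent is one of $0$, $1$, $c'$ and $1-c'$.

Every factor with $i\ne c$ evaluates to $U^2$. The value of the whole word is therefore
$$U^{2D-2+\Phi(c,c')}\;V\;U^{2D-1-\Phi(c,c')}.$$
Its two possible values do not depend on $\Phi$ and have equal length. They are distinct because $|U|=|V|$ and $U\ne V$. □

The guarded word grows quickly with $K$, but we shall only need constant $K$.

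### 4.2 A Pseudorandom Table

Fix a constant $s\ge2$, let $N$ be a power of two, and write $[N]=\{1,\dots,N\}$. Constants hidden in $O(\cdot)$ may depend on $s$ and $d$.

Index the output bits of $G$ by *labels* $e=(c,i)\in[N]^2$. Let $G_c(z)$ be the block of $N$ output bits with first component $c$. Bit $e$ is a predicate $P_e$ applied to the input bits $\mathit{in}_1(e),\dots,\mathit{in}_d(e)$. For an *address* $\xi=(c_1,\dots,c_s,i)\in[N]^{s+1}$, put
$$y_z[\xi]=\text{bit } i\text{ of }G_{c_s}(\cdots G_{c_1}(z)\cdots).$$
The table $y_z$ of $N^{s+1}$ bits is pseudorandom by the hybrid argument of [14]. One replaces the polynomially many applications of $G$ by uniform strings, one at a time and level by level.

Consider the complete $d$-ary tree with $s$ levels, with the leaves on level 1, and number its nodes $1,\dots,t$. A *labelling* $\mathbf e=(e_1,\dots,e_t)$ is *valid* if

- nodes on the same level have labels with the same first component, and
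- the label of the $j$-th child of a node labelled $e$ has second component $\mathit{in}_j(e)$.

Validity is a conjunction of a constant number $J$ of equations
$$\varphi_j(e_{p_j})=\psi_j(e_{p'_j})\qquad(1\le j\le J),\tag{3}$$
where $\varphi_j$ and $\psi_j$ take values in $[N]$ and do not depend on $z$. Valid labellings correspond bijectively to addresses: $c_r$ is the first component on level $r$, and $i$ is the second component at the root. We write $\mathbf e_\xi$ for the labelling with address $\xi$.

For any labelling, give a leaf labelled $e$ the value of bit $e$ of $G(z)$. Give an inner node labelled $e$ the value of $P_e$ on the values of its children. Let $\mathit{bit}_z(\mathbf e)$ be the value of the root. By induction on the level, $\mathit{bit}_z(\mathbf e_\xi)=y_z[\xi]$.

A *unary test* is a Boolean function of the label of one node, and a *binary test* is a Boolean function of the labels of two nodes. Then $\mathit{bit}_z$ is a fixed Boolean function of a constant number of unary tests, namely the values of the leaves and the $2^d$ entries of the truth table at each inner node. Each equation (3) is a binary test.

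**Lemma 5.** *Let $\mathcal C$ be a class of expressions, and fix one query type, MQ or CQ. Suppose that for every $s\geq 2$ and every large enough power of two $N$, the class contains expressions $\alpha_{z,h}$ of size at most $N^5$, where $z\in\{0,1\}^N$ and $h$ ranges over a finite set, with the following properties.*

*(a) There are words $w_\xi$, independent of $z$ and $h$, such that $w_\xi\in L(\alpha_{z,h})$ if and only if $y_z[\xi]=1$.*

*(b) A deterministic procedure, which is not given $z$ or $h$, answers queries by reading at most one bit of a table $y$ per query. For $y=y_z$ and any fixed query, its answer is correct for $L(\alpha_{z,h})$ for all but a fraction $2^{-N}$ of the values $h$.*

*(c) The words $w_\xi$ and the answers have length at most $N^3$, and can be computed in polynomial time given $G$.*

*Then, under Assumption 1, $\mathcal C$ is not polynomially learnable with these queries and EQs.*

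*Proof.* Suppose that a learner exists. With size bound $N^5$ and answers of length at most $N^3$, it makes at most $T=N^s$ steps, for some $s\ge2$ that depends only on the learner. Use this $s$.

We construct a distinguisher for tables $y\in\{0,1\}^{N^{s+1}}$. It runs the learner for at most $T$ steps and answers its queries by (b). Whenever the learner submits or outputs a hypothesis, the distinguisher evaluates it on all words $w_\xi$. If the results form the table $y$, it accepts. Otherwise it returns the first $w_\xi$ on which they differ. If the run ends without acceptance, it rejects. This can be done by a polynomial size circuit.

Let $y=y_z$. For fixed $z$ and fixed coins, the simulated run does not depend on $h$. So all its answers are correct for $L(\alpha_{z,h})$, except for a fraction $T2^{-N}$ of the values $h$. For these good values, the run agrees with a real run against a teacher who returns the first misclassified $w_\xi$ whenever there is one. A successful real run reaches a hypothesis that is correct on all $w_\xi$, and the first such hypothesis appears within $T$ steps. The distinguisher thus accepts with probability at least $2/3-T2^{-N}$.

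Now let $y$ be uniform, and fix the coins. An accepting run is determined by a sequence of at most $T$ bits and addresses, and its last hypothesis determines $y$. At most
$$(N^{s+1}+3)^T=2^{O(N^s\log N)}$$
of the $2^{N^{s+1}}$ tables are therefore accepted. The acceptance probability tends to $0$, which contradicts the pseudorandomness of $y_z$. □

### 4.3 The Lower Bound

Encode the labels $e$ by the words $\bar e\in\{a,b\}^{2\log_2N}$. Given expressions $\beta_e$ without disjunction or star, a *block* is the complete binary tree of disjunctions that reads some $\bar e$ and continues with $\beta_e$. A concatenation of blocks, followed by an expression without disjunction or star, is deterministic, because the branches of every disjunction begin with $a$ and $b$.

We use one block for each node $p=1,\dots,t$, with
$$\beta_e=\langle x_{p,e,a}:a\rangle\,\langle x_{p,e,b}:b\rangle.\tag{4}$$
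A walk through the blocks chooses a labelling $\mathbf e$. Afterwards $x_{p,e,\sigma}$ has the value $\sigma$ if $e=e_p$, and is empty otherwise.

**Theorem 2.** *Under Assumption 1, neither of the following classes of star-free deterministic expressions over $\{a,b\}$ is polynomially learnable with CQs and EQs:*

1. *those that satisfy (F2), and in which references inside bindings refer only to variables whose own bindings contain no references;*
2. *those that satisfy (F1).*

*Proof.* Let $F_z(\mathbf e)=\mathit{bit}_z(\mathbf e)$ if $\mathbf e$ is valid, and $F_z(\mathbf e)=0$ otherwise. This is a fixed Boolean function of a constant number of tests. Adding a dummy argument where necessary, regard each test as a binary test $R(e_p,e_{p'})$ with $p<p'$. We extend the blocks so that every guarded letter $[R=\varepsilon]\sigma$ can be written as a concatenation of references.

*First class.* For each test $R$, add to branch $e'$ of block $p'$ the four bindings
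$$\Big\langle v_{R,e',\varepsilon,\sigma}:\prod_{e\,:\,R(e,e')=\varepsilon}\&x_{p,e,\sigma}\Big\rangle,$$
with $(\varepsilon,\sigma)$ in the order $(0,a),(0,b),(1,a),(1,b)$. Together they emit $ab$, whatever the outcome of the test. The guarded letter $[R=\varepsilon]\sigma$ is then $\prod_{e'}\&v_{R,e',\varepsilon,\sigma}$.

*Second class.* For each test $R$, add to branch $e$ of block $p$ the four bindings $\langle v_{R,e,\varepsilon,\sigma}:\sigma\rangle$, in the same order. To branch $e'$ of block $p'$ add $\langle v_{R,e,\varepsilon,\sigma}:\lambda\rangle$ for all $e$, all $\sigma$ and $\varepsilon\ne R(e,e')$. The guarded letter $[R=\varepsilon]\sigma$ is then $\prod_e\&v_{R,e,\varepsilon,\sigma}$.

In either case, follow the blocks by the guarded word that Lemma 4 gives for $F_z$. There are $N^2$ labels, so the expression has size $O(N^4)$. Its language is
$$\{\mathit{head}(\mathbf e)\,W_{F_z(\mathbf e)}\mid\mathbf e\text{ a labelling}\},\qquad \mathit{head}(\mathbf e)=\bar e_1\gamma_1\cdots\bar e_t\gamma_t,$$
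where the words $\gamma_p$ depend on neither $z$ nor $\mathbf e$.

We apply Lemma 5 with a single value of $h$ and with $w_\xi=\mathit{head}(\mathbf e_\xi)W_1$. All words of the language have the same length $O(\log N)$. To answer a CQ, find the lexicographically least head that extends the query or is a prefix of it. If there is none, answer $\theta$. Otherwise the answer is determined by the value of $F_z$ on the labelling of this head. That value is $0$ for an invalid labelling, and is one bit of $y_z$ for a valid one. □

## 5 Learning with CQs versus Learning with MQs

In the last proof, references inside bindings or repeated bindings served to conceal $\mathit{bit}_z$ on invalid labellings. Against MQs a weaker device is enough. A flat expression can attach to each labelling a tag that is constant when the labelling is valid, and hard to guess when it is not.

**Theorem 3.** *Under Assumption 1, flat deterministic expressions are not polynomially learnable with MQs and EQs, even if they are star-free and $\Sigma=\{a,b\}$.*

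*Proof.* Use the blocks (4) without additions, so that $\mathit{head}(\mathbf e)=\bar e_1ab\cdots\bar e_tab$. For a unary test $R$ of node $p$, the guarded letter $[R=\varepsilon]\sigma$ is $\prod_{e:R(e)=\varepsilon}\&x_{p,e,\sigma}$. By Lemma 4, a concatenation of $O(N^2)$ letters and references emits $W_{\mathit{bit}_z(\mathbf e)}$.

Let $\Delta_j(\mathbf e)=\varphi_j(e_{p_j})-\psi_j(e_{p'_j})$ be the error in the $j$-th equation (3). For $h\in\{-1,1\}^{J\times N}$, put
$$\mathit{tag}_h(\mathbf e)=\prod_{j=1}^{J}\prod_{i=1}^{N}a^{N+h_{j,i}\Delta_j(\mathbf e)}\,b.$$

The tag can also be emitted by letters and references. For any map $\chi$ from labels to $\{0,\dots,N\}$, the expression $\prod_e(\&x_{p,e,a})^{\chi(e)}$ emits $a^{\chi(e_p)}$ and has at most $N^3$ references. Each exponent in the tag is a sum of two such terms: it is $\varphi_j+(N-\psi_j)$ if $h_{j,i}=1$, and $(N-\varphi_j)+\psi_j$ otherwise.

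We obtain a flat deterministic expression $\alpha_{z,h}$ of size $O(N^4)$ with language
$$\{\mathit{head}(\mathbf e)\,\mathit{tag}_h(\mathbf e)\,W_{\mathit{bit}_z(\mathbf e)}\mid\mathbf e\text{ a labelling}\}.$$
Its words have length $O(N^2)$. Every valid labelling has the tag $(a^Nb)^{JN}$, so the words
$$w_\xi=\mathit{head}(\mathbf e_\xi)\,(a^Nb)^{JN}\,W_1$$
satisfy condition (a) of Lemma 5.

Answer an MQ of the form $\mathit{head}(\mathbf e_\xi)(a^Nb)^{JN}W_\varepsilon$ by "yes" exactly when $y[\xi]=\varepsilon$. Answer all other MQs by "no". For $y=y_z$, an answer can be wrong only if the query belongs to the language and its head encodes an invalid labelling $\mathbf e$.

In that case $\Delta_j(\mathbf e)\ne0$ for some $j$. Since heads and the words $W_\varepsilon$ have fixed lengths, the query determines $\mathbf e$ and all exponents of the tag, and hence the $N$ signs $h_{j,1},\dots,h_{j,N}$. A fixed query is therefore answered wrongly for at most a fraction $2^{-N}$ of the values $h$. This gives (b), and (c) is clear. Lemma 5 completes the proof. □

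A learner with CQs reads the tag letter by letter, since all of it is forced. This is why Algorithm 1 succeeds on the same languages.

## 6 Concluding Remarks

The table summarizes the results for deterministic expressions with an unbounded number of variables. The negative entries depend on Assumption 1 and hold for all hypotheses with a polynomial time membership test.

| Class | MQs and EQs | CQs and EQs |
|---|---|---|
| Flat: (F1) and (F2) | not polynomial | **polynomial** |
| (F2), with one level of references inside bindings | not polynomial | not polynomial |
| (F1), with repeated bindings | not polynomial | not polynomial |

Loops and copying can thus be learned together. Under Assumption 1, corrections give a superpolynomial advantage on this class that no choice of hypotheses removes.

Theorem 1 does not subsume the algorithms of [17]: it needs EQs, and it covers general patterns only when their variables are delimited. We do not know whether it remains true when the hypotheses must be expressions. Nor do we know whether flat expressions are polynomially learnable when stars do not empty their variables, as in the semantics of [12]. In that case the construction of Lemma 1 still gives time polynomial in the size and in $2^k$.

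## References

1. Alur, R., Černý, P.: Expressiveness of streaming string transducers. In: Proc. FSTTCS (2010) 1–12
2. Angluin, D.: Learning regular sets from queries and counterexamples. Information and Computation **75**(2) (1987) 87–106
3. Angluin, D.: Queries and concept learning. Machine Learning **2**(4) (1988) 319–342
4. Angluin, D., Kharitonov, M.: When won't membership queries help? Journal of Computer and System Sciences **50**(2) (1995) 336–355
5. Attias, I., Reyzin, L., Srebro, N., Vardi, G.: On the hardness of learning regular expressions. arXiv:2510.04834 (2025)
6. Becerra-Bonache, L., Dediu, A.H., Tîrnăucă, C.: Learning DFA from correction and equivalence queries. In: Proc. ICGI. LNAI 4201 (2006) 281–292
7. Beimel, A., Bergadano, F., Bshouty, N.H., Kushilevitz, E., Varricchio, S.: Learning functions represented as multiplicity automata. Journal of the ACM **47**(3) (2000) 506–530
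8. Benedikt, M., Duff, T., Sharad, A., Worrell, J.: Polynomial automata: Zeroness and applications. In: Proc. LICS (2017)
9. Clark, A., Yoshinaka, R.: Distributional learning of parallel multiple context-free grammars. Machine Learning **96** (2014) 5–31
10. Daniely, A., Vardi, G.: From local pseudorandom generators to hardness of learning. In: Proc. COLT (2021)
11. Fernando, E., Rubin, S., Gopinath, R.: Example-free learning of regular languages with prefix queries. arXiv:2504.02170 (2025)
12. Freydenberger, D.D., Schmid, M.L.: Deterministic regular expressions with back-references. Journal of Computer and System Sciences **105** (2019) 1–39
13. Goldreich, O.: Candidate one-way functions based on expander graphs. ECCC Report TR00-090 (2000)
14. Goldreich, O., Goldwasser, S., Micali, S.: How to construct random functions. Journal of the ACM **33**(4) (1986) 792–807
15. Jain, A., Lin, H., Sahai, A.: Indistinguishability obfuscation from well-founded assumptions. In: Proc. STOC (2021) 60–73
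16. Schmid, M.L.: Characterising REGEX languages by regular languages equipped with factor-referencing. Information and Computation **249** (2016) 1–17
17. Tîrnăucă, C., Knuutila, T.: Polynomial time algorithms for learning $k$-reversible languages and pattern languages with correction queries. In: Proc. ALT. LNAI 4754 (2007)
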